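\documentclass[11pt,oneside]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Local convergence and row complexity of a weakly intrusive\\
Newton method for equations with low-rank solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
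We study truncated Newton methods for a system of $N$ nonlinear equations that
must be solved for $Q$ values of a parameter. The convergence theorem of Giraldi
and Nouy assumes that the iterates converge and that increasingly accurate
approximations of the residual and of its differential are available. These
approximations may need full rank even when the solution has rank one. We give a
randomized method which does without them and only evaluates rows of the Newton
systems. We assume that the differential is uniformly bounded, invertible and
Lipschitz near the solution, that a fixed preconditioner making it coercive is
known, and that the initial guess is close enough. Then, outside a set of
parameters of prescribed expected size, the errors obey bounds that decrease
quadratically. An iteration which may lose an expected fraction $\delta$ of the
parameters returns an iterate of rank at most $2n$ and evaluates
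$O((n+1)(Q\log(1/\delta)+N/\delta))$ rows on average. Here $n$ is the least rank
of a uniform approximation of the solution to within a fixed fraction of the new
error bound. For fixed conditioning and $\delta\le1/16$, a lower bound shows that
this count, capped at $NQ$, has the optimal order in the worst case. If the error
in the Newton systems can also be estimated up to a constant factor, a variant
converges Q-quadratically, uniformly over all parameters, with a rank bound of
the same form.
\end{abstract}

\section{Introduction}

This paper is concerned with the amount of information that a Newton method must
extract from a numerical code in order to solve
\begin{equation}\label{eq:problem}
  R(u(\xi);\xi)=0,\qquad u(\xi)\in\bR^N,
\end{equation}
for all $\xi$ in a set $\Xi$ with $Q$ elements. For $v:\Xi\to\bR^N$, we write
$\rank v$ for the dimension of the span of its values, and
$\norm{v}_\infty=\max_{\xi}\norm{v(\xi)}$, where $\norm{\cdot}$ is the Euclidean
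norm. The compressibility of the solution is measured by
\[
  n(\tau)=\min\{\rank v:\ \norm{v-u}_\infty\le\tau\},
\]
the first index at which the Kolmogorov width of $u(\Xi)$ is at most $\tau$. The
code is accessed through \emph{row evaluations}: given $(i,v,\xi)$, it returns
the entry $R_i(v;\xi)$ and the $i$-th row of the differential $R'(v;\xi)$. One
Newton iteration for all parameters takes $NQ$ row evaluations.

Giraldi and Nouy~\cite{GN} reduce this cost by replacing the residual and its
differential at the iterate $u^k$ by low-rank interpolants, with errors at most
$\rho_k$ and $\rho_k'$, and by truncating each iterate. Let $\norm{\cR(u^k)}$ be
the $\ell^2(\Xi)$ norm of the residual. Their main result
\cite[Theorem~5.1]{GN}, which rests on the theory of inexact Newton
methods~\cite{DES}, assumes that $u^k$ converges to $u$ and gives order two when
\begin{equation}\label{eq:GN}
  \rho_k=O(\norm{\cR(u^k)}^2),\qquad \rho_k'=O(\norm{\cR(u^k)}),
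\end{equation}
and the errors of the linear solver and of the truncation are
$O(\norm{\cR(u^k)}^2)$. It gives superlinear convergence when $\rho'_k=o(1)$ and
the other errors are $o(\norm{\cR(u^k)})$. It bounds neither the ranks nor the
number of evaluations. In fact, these conditions can force the evaluation of
all $NQ$ rows although $\rank u=1$ (Section~\ref{sec:examples}).

We show that the same local rates can be reached without approximating the
residual or its differential to such accuracies, provided that the iterates are
computed differently. Conditions~\eqref{eq:GN} are replaced by the knowledge of
one fixed preconditioner, relative to which the differential is coercive with
condition number $\kappa$. Convergence is proved from an explicit neighborhood of
the solution. For a Lipschitz differential, the errors are at most $\eps_k$, with
$\eps_{k+1}=\Lambda\eps_k^2$, outside a set of parameters of expected size at most
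$Q\sum_k\delta_k$, where the $\delta_k$ are chosen by the user. With
$n_k=n(\eps_{k+1}/K)$, the iterate $u^{k+1}$ has rank at most $2n_k$ and costs
\begin{equation}\label{eq:introcost}
  O\big(\kappa^2\log(2\kappa)\,Q\,n_k\log(1/\delta_k)+N(n_k+1)/\delta_k\big)
\end{equation}
row evaluations on average. The constants $K$ and $\Lambda$ depend only on
$\kappa$ and on the bounds for the differential. For fixed values of these
bounds, the order of~\eqref{eq:introcost} cannot be improved in the worst case
while it is below $NQ$. In particular, the exceptional set cannot be avoided
with few row evaluations alone. It does disappear when a rough error estimator
is available, and approximations satisfying~\eqref{eq:GN} supply both such an
estimator and the preconditioner.

Truncated iterations which keep a superlinear rate go back to~\cite{HKT}.
Quasi-optimal ranks are obtained in~\cite{BD,BS} for linearly convergent solvers
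of linear equations. Recent low-rank solvers for nonlinear equations include the
inexact Newton method of~\cite{SGR} and the Riemannian methods of~\cite{SV}, the
latter for an affine linear part with a componentwise monotone nonlinearity. All
of these apply the operator in a low-rank format. Empirical
interpolation~\cite{BMNP,CS} reads few entries, but its error is governed by the
compressibility of the interpolated term. The closest work on reduced systems
without such structure is that of Jones and Nakatsukasa~\cite{JN}, who solve
linear systems in a space of dimension $r$ from $O(r)$ rows. Their guarantee
requires the matrix to be close to a fully known one, within a distance that
depends on the smallest singular value of a subsampled basis; see also the
discussion in~\cite{EKN}. For a \emph{known} matrix, $O(r)$ entries of the
right-hand side suffice for a quasi-optimal least-squares
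solution~\cite{CP,DC}. Our main tool extends this order of complexity to a
matrix which is itself unknown. We are not aware of an earlier truncated Newton
method whose ranks and number of evaluations are bounded through $n(\cdot)$ and
the conditioning alone.

\bigskip

The two ingredients of the method are developed first.
Section~\ref{sec:space} constructs a reduced space from a few random vectors, and
Section~\ref{sec:rows} solves a linear system in such a space from a few of its
rows. Section~\ref{sec:solver} assembles the solver, proves the convergence
results (Theorems~\ref{th:main} and~\ref{th:certified}) and compares their
assumptions with those of~\cite{GN}. Section~\ref{sec:lower} contains the lower
bound and two examples. Throughout, arithmetic is exact, random draws are
independent, and $C$ is an absolute constant whose value may change.

\section{Approximation of a set of vectors from random samples}
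\label{sec:space}

This section deals with vectors that lie within distance $\tau$ of an unknown
subspace of unknown dimension $n$. We look for a space of dimension at most $2n$
which is close to most of them, and we want to compute few of the vectors.

\subsection{Weighted truncation}

Let $z_1,\dots,z_m\in\bR^N$ and $\tau>0$. For $\lambda\in[0,\infty)^m$, set
\[
  S(\lambda)=\sum_{j=1}^m\lambda_jz_jz_j^T,\qquad
  F(\lambda)=\log\det(I+S(\lambda))-2\tau^2\sum_{j=1}^m\lambda_j .
\]
Maximizing $F$ is a regularized form of the $D$-optimal design
problem~\cite{KW}. The related John ellipsoids and ridge leverage scores are used
for uniform subspace approximation in~\cite{IK,EKMWZ}.

The function $F$ is concave and tends to $-\infty$ at infinity, so it has a
maximizer $\lambda$. Since $\log\det$ is strictly concave, all maximizers give
the same matrix $S=S(\lambda)$. We let $V_\tau(z_1,\dots,z_m)$ be the span of the
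eigenvectors of $S$ with eigenvalue larger than $1$. This space $V$ does not
depend on the order of the vectors, and
\begin{equation}\label{eq:dist}
  \dist(z,V)^2\le2\,z^T(I+S)^{-1}z\qquad\text{for all }z\in\bR^N.
\end{equation}
The optimality conditions for $\lambda$ are
\begin{equation}\label{eq:kkt}
  z_j^T(I+S)^{-1}z_j\le2\tau^2,\qquad\text{with equality if }\lambda_j>0.
\end{equation}

\begin{lemma}\label{lem:trunc}
Suppose that $z_1,\dots,z_m$ are within distance $\tau$ of a subspace $E$ of
dimension $n$, and let $V=V_\tau(z_1,\dots,z_m)$. Then
\begin{itemize}
\item[(i)] $\dim V\le2n$, and $\dist(z_j,V)\le2\tau$ for all $j$;
\item[(ii)] at most $4n$ indices $j$ satisfy
$\dist\big(z_j,V_\tau((z_l)_{l\ne j})\big)>3\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\ell_j=2\tau^2\lambda_j$. By~\eqref{eq:kkt},
$\ell_j=\lambda_jz_j^T(I+S)^{-1}z_j$. Let $\Pi$ be the orthogonal projector onto
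$E^\perp$. We have
$\tr(\Pi S\Pi)=\sum_j\lambda_j\norm{\Pi z_j}^2\le\frac12\sum_j\ell_j$. The matrix
$H=S(I+S)^{-1}$ satisfies $H\preceq I$ and $H\preceq S$. Splitting its trace over
$E$ and $E^\perp$ gives
\[
  \sum_j\ell_j=\tr H\le n+\tr(\Pi S\Pi)\le n+\frac12\sum_j\ell_j .
\]
Hence $\sum_j\ell_j\le2n$ and $\tr(\Pi S\Pi)\le n$. Every unit vector
$x\in V\cap E^\perp$ has $x^TSx\ge1$, so that
$\dim V-n\le\dim(V\cap E^\perp)\le\tr(\Pi S\Pi)\le n$. Together
with~\eqref{eq:dist} and~\eqref{eq:kkt}, this proves~(i).

Let $j$ be an index as in~(ii), and let $\lambda'$ maximize $F$ under the
constraint $\lambda'_j=0$. Inequality~\eqref{eq:dist} for the family
$(z_l)_{l\ne j}$ gives $z_j^T(I+S(\lambda'))^{-1}z_j>4\tau^2$. We raise
$\lambda_j'$ to $1/(4\tau^2)$ and use the formula for the determinant of a
rank-one update. This shows that
\[
  F(\lambda)>F(\lambda')+\log2-\tfrac12 .
\]
Conversely, lowering $\lambda_j$ to $0$ multiplies $\det(I+S)$ by $1-\ell_j$,
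which is therefore positive, and
\[
  F(\lambda')\ge F(\lambda)+\log(1-\ell_j)+\ell_j .
\]
Thus $-\log(1-\ell_j)-\ell_j>\log2-\frac12$. The left-hand side increases with
$\ell_j\in[0,1)$ and equals the right-hand side at $\frac12$, so
$\ell_j>\frac12$. Since $\sum_j\ell_j\le2n$, (ii) follows.
\end{proof}

\subsection{Statistical choice of the sample size}

Let $\mu$ be a probability distribution with finite support in $\bR^N$, and let
$0<\delta\le\frac12$. At stage $j=0,1,\dots$, we set
$m_j=2^j\lceil12/\delta\rceil$, draw $m_j$ samples of $\mu$, and apply $V_\tau$ to
them to obtain a space $V_j$. We then draw $m_j$ test samples. If at most
$\delta m_j/4$ of these are farther than $3\tau$ from $V_j$, we stop and return
$V=V_j$.

\begin{proposition}\label{prop:space}
Suppose that the support of $\mu$ is within distance $\tau$ of a subspace of
dimension $n$. Then the procedure uses at most $C(n+1)/\delta$ samples on average,
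$\dim V\le2n$, and
\[
  \bE\,q(V)\le\delta,\qquad\text{where }q(V)=\mu\{z:\dist(z,V)>3\tau\}.
\]
\end{proposition}

\begin{proof}
We may suppose that all stages are carried out, independently of one another. The
dimension bound is Lemma~\ref{lem:trunc}(i). Next, we use the leave-one-out
argument of randomized geometric optimization~\cite{Clarkson,GW}. Among $m_j+1$
samples, each has the same probability $\bE\,q(V_j)$ of being farther than $3\tau$
from the space built on the others. By Lemma~\ref{lem:trunc}(ii),
$\bE\,q(V_j)\le4n/(m_j+1)$.

By Markov's inequality, the test of stage $j$ fails with probability at most
$16n/(\delta m_j)$. This is at most $\frac14$ from the first stage $j_0$ with
$m_{j_0}\ge64n/\delta$ onwards. The expected number of samples is therefore at
most
\[
  2\sum_{j<j_0}m_j+2m_{j_0}\sum_{l\ge0}2^l4^{-l}\le6m_{j_0}\le C(n+1)/\delta .
\]
Finally, given $V_j$ with $q=q(V_j)>\delta/2$, the Chernoff bound shows that the
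test succeeds with probability at most $e^{-m_jq/8}$. Since
$qe^{-m_jq/8}\le3/m_j$, we get
$\bE\,q(V)\le\delta/2+\sum_j3/m_j\le\delta$.
\end{proof}

\begin{remark}
Random training sets give uniformly accurate reduced bases when the solution is
well approximated by polynomials in the parameters~\cite{CDDN}. Adaptive matrix
completion~\cite{KS,BZ} also reads a few full columns and a few entries of the
others, under an incoherence assumption. Neither assumption is made here, at the
price of the fraction $\delta$.
\end{remark}

\section{Computation of the iterates from few rows}
\label{sec:rows}

We now consider an overdetermined system $Ba\approx c$ with
$B\in\bR^{N\times r}$ and $c\in\bR^N$. Both are unknown, and reading row $i$
reveals $c_i$ and the $i$-th row of $B$. We know a number $\kappa\ge1$ and a matrix
$W\in\bR^{N\times r}$ such that
\begin{equation}\label{eq:BW}
  W^TW=I,\qquad \inner{Ba}{Wa}\ge\norm{a}^2,\qquad\norm{Ba}\le\kappa\norm{a}
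  \qquad\text{for all }a\in\bR^r .
\end{equation}
The matrix $B$ may have large rows where $W$ vanishes. The leverage scores of $W$
thus do not control those of $B$, and the usual analysis of sampled least squares
does not apply. We will instead eliminate half of the unknowns, solve recursively
for the others, and repair the loss of accuracy by smoothing, in the manner of a
multigrid cycle. In this section, $a^\star\in\bR^r$ is an arbitrary vector, used
only in the analysis, and $g=Ba^\star-c$.

\subsection{Sampling and smoothing}

Let $w_i^T$ be the rows of $W$, and let $\be_i$ be the canonical basis of
$\bR^N$. We draw $i_1,\dots,i_m$ from the distribution $\pi_i=\norm{w_i}^2/r$ and
call
\[
  G=\frac1m\sum_{l=1}^m\pi_{i_l}^{-1}\,w_{i_l}\be_{i_l}^T\in\bR^{r\times N}
\]
a sampling matrix of size $m$. It is the optimally sampled quasi-projection
of~\cite{GNT}. Computing $GB$ and $Gc$ requires $m$ rows. We have $\bE\,G=W^T$,
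and for $m=1$,
$\bE\norm{Gy}^2=r\sum_{i:\pi_i>0}y_i^2\le r\norm{y}^2$. By independence, for any
$m$,
\begin{equation}\label{eq:var}
  \bE\norm{(G-W^T)y}^2\le\frac rm\norm{y}^2\qquad\text{for all }y\in\bR^N.
\end{equation}
With sampling matrices $G_t$ of size $1$, the smoothing iteration is
\begin{equation}\label{eq:smooth}
  a_{t+1}=a_t-\theta\,G_t(Ba_t-c),\qquad\theta=\frac1{4\kappa^2r}.
\end{equation}
It is close to the randomized Kaczmarz method with mismatched adjoint~\cite{LRS},
and the following estimate is of a standard kind; see also~\cite{GNT}.

\begin{lemma}\label{lem:smooth}
Under~\eqref{eq:BW}, for any fixed $a_0$,
\[
  \bE\norm{a_t-a^\star}^2\le e^{-t/(8\kappa^2r)}\norm{a_0-a^\star}^2+3\norm{g}^2 .
\]
\end{lemma}

\begin{proof}
Let $h=a_t-a^\star$. Conditionally on $a_t$,
\begin{align*}
  \bE\norm{a_{t+1}-a^\star}^2
  &\le\norm{h}^2-2\theta\inner{Wh}{Bh+g}+\theta^2r\norm{Bh+g}^2\\
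  &\le(1-\theta)\norm{h}^2+\theta\norm{g}^2
     +2\theta^2r(\kappa^2\norm{h}^2+\norm{g}^2)\\
  &\le(1-\theta/2)\norm{h}^2+(3\theta/2)\norm{g}^2 .
\end{align*}
It remains to iterate this inequality.
\end{proof}

Used alone, this iteration has a cost bound which grows with the logarithm of the
required error reduction. Along a superlinearly convergent sequence, that factor
is unbounded. The next step removes it.

\subsection{Elimination of half of the unknowns}

We draw sampling matrices $G$ of size $m=\lceil16\kappa^2r\rceil$ until the
$r\times r$ matrix $GB$ has at most $r/2$ singular values smaller than $\frac12$.
Let $GB=\sum_{j=1}^r\sigma_jx_jy_j^T$ be a singular value decomposition for the
accepted draw. Let $Z\in\bR^{r\times s}$, $s\le r/2$, have as columns the $y_j$ with
$\sigma_j<\frac12$, and set
\[
  D=\sum_{j:\,\sigma_j\ge1/2}\sigma_j^{-1}y_jx_j^T,\qquad\bar a=DGc .
\]

\begin{lemma}\label{lem:elim}
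Under~\eqref{eq:BW}, each draw is accepted with probability at least $\frac12$,
and
\[
  \bar a=(I-ZZ^T)a^\star-d,\qquad\text{with }Z^Td=0\text{ and }
  \bE\norm{d}^2\le9\norm{g}^2 .
\]
\end{lemma}

\begin{proof}
Consider a single draw, and let $s$ be the number of singular values below
$\frac12$. Applying~\eqref{eq:var} to the columns of $B$ gives, in the Frobenius
norm,
\[
  \bE\norm{GB-W^TB}_F^2\le\frac rm\,r\kappa^2\le\frac r{16}.
\]
By~\eqref{eq:BW}, $\norm{W^TBy_j}\ge1$. Hence $\norm{(GB-W^TB)y_j}>\frac12$
whenever $\sigma_j<\frac12$. The $y_j$ are orthonormal, so
$s\le4\norm{GB-W^TB}_F^2$ and $\bE\,s\le r/4$. Markov's inequality proves the first
claim.

We have $DGB=I-ZZ^T$ and $c=Ba^\star-g$, so the identity holds with $d=DGg$.
Moreover $Z^TD=0$ and $\norm{D}\le2$. For a single draw,
$\bE\norm{Gg}^2\le\frac{17}{16}\norm{g}^2$ by~\eqref{eq:var}, and conditioning on
acceptance at most doubles this expectation. Thus
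$\bE\norm{d}^2\le\frac{17}2\norm{g}^2$.
\end{proof}

\subsection{Recursive algorithm}

The procedure $\mathrm{Solve}(B,c,W)$ returns the empty vector if $r=0$.
Otherwise, it performs the following steps.
\begin{enumerate}
\item Compute $Z$ and $\bar a$ as above.
\item Compute $a'=\mathrm{Solve}(BZ,\,c-B\bar a,\,WZ)$.
\item Starting from $a_0=\bar a+Za'$, perform
$t=\lceil8\kappa^2r\log(73\kappa^2)\rceil$ iterations of~\eqref{eq:smooth}, and
return $\hat a=a_t$.
\end{enumerate}
One row of the system in step~2 is obtained from one row of $(B,c)$. From now on,
we write
\[
  \chi=\kappa^2\log(2\kappa).
\]

\begin{theorem}\label{th:rows}
Under~\eqref{eq:BW}, $\mathrm{Solve}$ reads at most $C\chi r$ rows on average, and
\[
  \bE\norm{\hat a-a^\star}^2\le4\norm{Ba^\star-c}^2
  \qquad\text{for every }a^\star\in\bR^r .
\]
\end{theorem}

\begin{proof}
We argue by induction on $r$, the case $r=0$ being trivial. Since $Z^TZ=I$, the
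pair $(BZ,WZ)$ satisfies~\eqref{eq:BW} with the same $\kappa$. By
Lemma~\ref{lem:elim}, the residual of $Z^Ta^\star$ in the system of step~2 is
\[
  BZZ^Ta^\star-c+B\bar a=g-Bd .
\]
The induction hypothesis, applied conditionally on step~1, gives
\[
  \bE\norm{a'-Z^Ta^\star}^2\le4\,\bE\norm{g-Bd}^2
  \le4(1+3\kappa)^2\norm{g}^2\le64\kappa^2\norm{g}^2 .
\]
The two terms of $a_0-a^\star=Z(a'-Z^Ta^\star)-d$ are orthogonal, so
$\bE\norm{a_0-a^\star}^2\le73\kappa^2\norm{g}^2$. Lemma~\ref{lem:smooth} and the
choice of $t$ then yield $\bE\norm{\hat a-a^\star}^2\le\norm{g}^2+3\norm{g}^2$.

Steps~1 and~3 read at most $2m+t\le C\chi r$ rows on average. The dimension is at
least halved at each call, so the total is at most twice this bound.
\end{proof}

The form needed in the sequel follows by the multidimensional median of
Nemirovsky and Yudin~\cite{NY}.

\begin{corollary}\label{cor:rows}
Let $Jz=c$ be an $N\times N$ system, accessible by rows, and let $P$ be a known
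matrix. Suppose that, for some $0<\alpha\le\beta$ and all $h\in\bR^N$,
\[
  \alpha\norm{h}\le\norm{Jh}\le\beta\norm{h},\qquad
  \inner{Jh}{Ph}\ge\norm{Ph}^2,\qquad\norm{Jh}\le\kappa\norm{Ph}.
\]
Given a subspace $V$ of dimension $r$ and $0<\delta\le\frac12$, one can compute
$\hat z\in V$ from at most $C\chi r\log(1/\delta)$ rows on average, such that with
probability at least $1-\delta$,
\begin{equation}\label{eq:quasi}
  \norm{\hat z-z}\le13\,\kappa\,\frac\beta\alpha\,\dist(z,V).
\end{equation}
\end{corollary}

\begin{proof}
The assumptions imply that $P$ is invertible. Choose a basis matrix $U$ of $V$
such that $W=PU$ has orthonormal columns. Then $B=JU$ satisfies~\eqref{eq:BW}.
Let $Ua^\star$ be the orthogonal projection of $z$ onto $V$, so that
$\norm{g}\le\beta\dist(z,V)$.

Run $\mathrm{Solve}$ independently $\lceil8\log(1/\delta)\rceil$ times, and call
an output accurate if it is within $4\norm{g}$ of $a^\star$. By
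Theorem~\ref{th:rows}, each output is accurate with probability at least
$\frac34$. By Hoeffding's inequality, more than half of them are accurate with
probability at least $1-\delta$. Among the closed balls which are centered at an
output and contain more than half of the outputs, select a smallest one, and let
$\hat a$ be its center. On the above event, this ball has radius at most
$8\norm{g}$ and contains an accurate output, so
$\norm{\hat a-a^\star}\le12\norm{g}$. For $\hat z=U\hat a$, we obtain
$\alpha\norm{\hat z-z}\le\norm{B\hat a-c}\le(12\kappa+1)\norm{g}$.
\end{proof}

\begin{remark}
Drawing the rows need not cost $N$ operations per system. Suppose that
$P(\xi)=\sum_{j=1}^{r_P}F_j\phi_j(\xi)$, and let $U_0$ be a basis matrix of $V$.
Every matrix $W$ met in the recursion has the form $YX$, where
$Y=[F_1U_0,\dots,F_{r_P}U_0]$ does not depend on $\xi$ and $X$ has $r_Pr$ rows. If
the Gram matrices of the dyadic blocks of rows of $Y$ are stored once, and $XX^T$
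is formed, an index is drawn by bisection in $O(r_P^2r^2\log N)$ operations.
\end{remark}

\section{Truncated Newton solver}
\label{sec:solver}

Let $\varrho>0$, $0<\alpha\le\beta$ and $\kappa\ge1$. Let $\omega$ be a
nondecreasing function on $[0,\infty)$, positive on $(0,\infty)$, with
$\omega(t)\to\omega(0)=0$ as $t\to0$. These data are known. For each $\xi\in\Xi$,
let $u(\xi)$ solve~\eqref{eq:problem}, and let $\mathcal B_\xi$ be the closed ball
of radius $\varrho$ around it. We assume that, for all $v,v'\in\mathcal B_\xi$ and
$h\in\bR^N$,
\begin{itemize}
\item[(A1)] $R(\cdot;\xi)$ is differentiable on $\mathcal B_\xi$ and
$\norm{R'(v;\xi)-R'(v';\xi)}\le\omega(\norm{v-v'})$,
\item[(A2)] $\alpha\norm{h}\le\norm{R'(v;\xi)h}\le\beta\norm{h}$,
\item[(A3)] a known matrix $P(\xi)$ satisfies
\[
  \inner{R'(v;\xi)h}{P(\xi)h}\ge\norm{P(\xi)h}^2,\qquad
  \norm{R'(v;\xi)h}\le\kappa\norm{P(\xi)h}.
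\]
\end{itemize}
No regularity with respect to $\xi$ is required. We set
\[
  K=80\,\kappa\beta/\alpha,\qquad\nu(t)=t\,\omega(t)/\alpha .
\]

\begin{remark}\label{rem:P}
If $\inner{R'(v;\xi)h}{h}\ge\alpha\norm{h}^2$, then (A3) holds with $P=\alpha I$
and $\kappa=\beta/\alpha$. If a matrix $\widetilde P(\xi)$ satisfies
$\norm{I-\widetilde P(\xi)R'(v;\xi)^{-1}}\le\eta<1$ on $\mathcal B_\xi$, then (A3)
holds with $P=\widetilde P/(1+\eta)$ and $\kappa=(1+\eta)/(1-\eta)$, whatever the
value of $\beta/\alpha$. Indeed, $x=R'h$ and $y=\widetilde Ph$ satisfy
$\norm{x-y}\le\eta\norm{x}$. Hence
$(1-\eta)\norm{x}\le\norm{y}\le(1+\eta)\norm{x}$ and
$2\inner xy\ge\norm{y}^2+(1-\eta^2)\norm{x}^2\ge2\norm{y}^2/(1+\eta)$.
\end{remark}

When $u^k(\xi)\in\mathcal B_\xi$, we denote by $z^k(\xi)$ the exact Newton point,
that is, the solution of
\begin{equation}\label{eq:newton}
  R'(u^k(\xi);\xi)\,z=R'(u^k(\xi);\xi)\,u^k(\xi)-R(u^k(\xi);\xi).
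\end{equation}
One row of this system costs one row evaluation. Omitting $\xi$, we have
\[
  R'(u^k)(z^k-u)=\int_0^1\big(R'(u^k)-R'(u+t(u^k-u))\big)(u^k-u)\,dt .
\]
With $e=\norm{u^k(\xi)-u(\xi)}$, this gives the classical estimate
\begin{equation}\label{eq:nu}
  \norm{z^k(\xi)-u(\xi)}\le\nu(e),
\end{equation}
and consequently
\begin{equation}\label{eq:step}
  \tfrac12e\le\norm{z^k(\xi)-u^k(\xi)}\le\tfrac32e
  \qquad\text{if }\omega(e)\le\alpha/2 .
\end{equation}
By~\eqref{eq:nu}, the Newton points inherit the compressibility of the solution
at the accuracy required for the next iterate. We therefore approximate them
directly.

\subsection{Solver based on row evaluations alone}

Let $\eps_k>0$ be target errors, and let $\delta_k\in(0,\frac12]$. At iteration
$k$, a parameter is called \emph{active} if
$\norm{u^k(\xi)-u^0(\xi)}\le2\eps_0$. To prevent earlier failures from spoiling
the reduced space, we define
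\[
  \bar z^k(\xi)=
  \begin{cases}
    z^k(\xi)&\text{if $\xi$ is active and }
      \norm{z^k(\xi)-u^k(\xi)}\le\frac32\eps_k,\\
    0&\text{otherwise.}
  \end{cases}
\]
With $\tau_k=\eps_{k+1}/K$, the iteration has two steps.
\begin{enumerate}
\item Apply Proposition~\ref{prop:space}, with $(2\tau_k,\delta_k/2)$ in place of
$(\tau,\delta)$, to the law of $\bar z^k(\xi)$ for $\xi$ uniform in $\Xi$. Let
$V^k$ be the resulting space.
\item For each active $\xi$, compute $u^{k+1}(\xi)\in V^k$ by applying
Corollary~\ref{cor:rows} to~\eqref{eq:newton}, with failure probability
$\delta_k/2$. For the other parameters, set $u^{k+1}(\xi)=0$.
\end{enumerate}
The function $n(\cdot)$ is not an input of the algorithm.

\begin{theorem}\label{th:main}
Assume (A1)--(A3). Let $(\eps_k)$ be a finite or infinite sequence such that
\begin{equation}\label{eq:eps}
  \norm{u^0-u}_\infty\le\eps_0\le\varrho/3,\qquad
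  K\nu(3\eps_k)\le\eps_{k+1}\le\eps_k,
\end{equation}
and put $n_k=n(\eps_{k+1}/K)$. Then the iterates are well defined, and
\begin{itemize}
\item[(i)] the expected number of parameters $\xi$ such that
$\norm{u^k(\xi)-u(\xi)}>\eps_k$ for at least one $k$ is at most
$Q\sum_k\delta_k$;
\item[(ii)] $\rank u^{k+1}\le2n_k$;
\item[(iii)] on average, iteration $k$ solves at most $C(n_k+1)/\delta_k$ linear
systems of size $N$ and makes at most
\[
  C\big(\chi\,Q\,n_k\log(1/\delta_k)+N(n_k+1)/\delta_k\big)
\]
row evaluations, all at points $(u^k(\xi);\xi)$.
\end{itemize}
If $6K\omega(3\eps_0)\le\alpha$, one may take $\eps_{k+1}=K\nu(3\eps_k)$, and this
sequence tends to zero superlinearly. If moreover $\omega(t)=Lt$, then
$\eps_{k+1}=\Lambda\eps_k^2$ with $\Lambda=9KL/\alpha$.
\end{theorem}

\begin{proof}
Condition~\eqref{eq:eps} for $k=0$ gives
$\omega(3\eps_0)\le\alpha/(3K)\le\alpha/2$. An active parameter has error at most
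$3\eps_0\le\varrho$. Hence its Newton point is defined, and \eqref{eq:nu},
\eqref{eq:step} and Corollary~\ref{cor:rows} apply to it. We now condition on the
first $k$ iterations.

If $\bar z^k(\xi)\ne0$, then~\eqref{eq:step} gives
$\norm{u^k(\xi)-u(\xi)}\le3\eps_k$, and therefore
$\norm{\bar z^k(\xi)-u(\xi)}\le\nu(3\eps_k)\le\tau_k$. All the $u(\xi)$ are within
$\tau_k$ of a subspace of dimension $n_k$. Thus all the $\bar z^k(\xi)$ are within
$2\tau_k$ of that subspace, whatever happened at earlier iterations.
Proposition~\ref{prop:space} yields $\dim V^k\le2n_k$, which is~(ii). It also
bounds the expected number of samples by $C(n_k+1)/\delta_k$. Each sample costs
at most $N$ row evaluations and one linear solve. Adding the cost of at most $Q$
applications of Corollary~\ref{cor:rows} proves~(iii).

Now let $\xi$ satisfy $\norm{u^k(\xi)-u(\xi)}\le\eps_k$. It is active, because
$\eps_k+\eps_0\le2\eps_0$, and $\bar z^k(\xi)=z^k(\xi)$ by~\eqref{eq:step}. If
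$\dist(\bar z^k(\xi),V^k)\le6\tau_k$ and~\eqref{eq:quasi} holds for $\xi$, then
\[
  \norm{u^{k+1}(\xi)-u(\xi)}\le78\,\kappa\frac\beta\alpha\,\tau_k+\tau_k
  \le K\tau_k=\eps_{k+1}.
\]
Each of these two conditions fails for at most $Q\delta_k/2$ parameters on
average. No parameter violates the bound at $k=0$, so summing over the first
iteration at which a violation occurs proves~(i).

For the last assertions, note that $\eps_{k+1}=K\nu(3\eps_k)$ means
$\eps_{k+1}/\eps_k=3K\omega(3\eps_k)/\alpha$. By induction, this ratio is at most
$\frac12$. Hence $\eps_k\to0$, and the ratio tends to zero.
\end{proof}

For the usual rates of decay of the widths, the bound for the whole computation
has the same order as the bound for the last iteration.

\begin{corollary}\label{cor:total}
Assume (A1)--(A3) with $\omega(t)=Lt$, and
$\norm{u^0-u}_\infty\le\eps_0\le\min\{\varrho/3,1/(2\Lambda)\}$. Let
$0<\eps<\eps_0$ and $0<\delta\le\frac12$. Suppose that $n(t/K)+1\le\bar n(t)$ for
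$\eps\le t\le\eps_0$, where
\[
  \bar n(t)=A\big(\log(1/(\Lambda t))\big)^p\qquad\text{or}\qquad
  \bar n(t)=A(\Lambda t)^{-p},\qquad A,p>0 .
\]
Then at most $\lceil\log_2\log_2(1/(\Lambda\eps))\rceil$ iterations produce an
approximation of rank at most $2n(\eps/K)$, whose error exceeds $\eps$ for at most
$\delta Q$ parameters on average. The expected total number of row evaluations is
at most
\[
  C_p\,\bar n(\eps)\big(\chi\,Q\log(1/\delta)+N/\delta\big),
\]
where $C_p$ depends only on $p$.
\end{corollary}

\begin{proof}
Set $t_j=\Lambda^{-1}(\Lambda\eps)^{2^{-j}}$, so that $t_0=\eps$ and
$t_j=\Lambda t_{j+1}^2$. Let $M$ be the first index with $t_M\ge\eps_0$. It obeys
the stated bound because $\eps_0\le1/(2\Lambda)$. We take $\eps_k=t_{M-k}$ for
$1\le k\le M$, and $\delta_k=\delta/(2(M-k)^2)$ for $0\le k<M$.
Then~\eqref{eq:eps} holds and $\sum_k\delta_k\le\delta$.

For $j<M$, we have $\bar n(t_j)\le2^{-jp}\,\bar n(\eps)$. This is an equality in
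the logarithmic case. In the algebraic case, $y=1/(\Lambda t_j)\ge2$ and
$1/(\Lambda\eps)=y^{2^j}\ge2^jy$. By Theorem~\ref{th:main}(iii), iteration $M-1-j$
therefore costs at most
$C(j+1)^22^{-jp}\,\bar n(\eps)(\chi Q\log(1/\delta)+N/\delta)$, and this is
summable over $j$.
\end{proof}

\subsection{Solver with an error estimator}

We now obtain convergence for every parameter, under one more assumption.
\begin{itemize}
\item[(A4)] At iteration $k$, we can evaluate a function $\Delta_k$ such that, for
known $\gamma\ge1$ and $\zeta_k\ge0$ and for all $v\in\bR^N$ and $\xi\in\Xi$,
\[
  \norm{v-z^k(\xi)}-\zeta_k\le\Delta_k(v;\xi)\le\gamma\norm{v-z^k(\xi)}+\zeta_k .
\]
\end{itemize}
For instance, any estimate of the norm of the residual of~\eqref{eq:newton} up to
a constant factor gives, after scaling, (A4) with $\zeta_k=0$. Calls to
$\Delta_k$ are counted separately from row evaluations.

Put $K'=6\gamma K$. Let $\bar\eps$ be a bound on the initial error, and
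$\tau_{-1}=\bar\eps/K'$. Iteration $k$ proceeds as follows.
\begin{enumerate}
\item Compute
\[
  \eps_k=\min\Big\{K'\tau_{k-1},\ 2\max_{\xi}\Delta_k(u^k(\xi);\xi)+2\zeta_k\Big\},
  \qquad\tau_k=\max\{\nu(\eps_k),\zeta_k\}.
\]
Stop if $\eps_k=0$. Otherwise, set $\Xi'=\Xi$.
\item Repeat the following round until $\Xi'$ is empty. Apply
Proposition~\ref{prop:space}, with $(2\tau_k,\frac14)$, to the law of $z^k(\xi)$
for $\xi$ uniform in $\Xi'$. In the resulting space, compute $\hat z(\xi)$ for each
$\xi\in\Xi'$ by Corollary~\ref{cor:rows}, with failure probability $\frac14$. If
$\Delta_k(\hat z(\xi);\xi)\le\gamma K\tau_k$, keep $\hat z(\xi)$ and remove $\xi$
from $\Xi'$.
\item Let $u^{k+1}(\xi)$ be the orthogonal projection of $\hat z(\xi)$ onto
$V_{2\gamma K\tau_k}\big((\hat z(\xi'))_{\xi'\in\Xi}\big)$.
\end{enumerate}

\begin{theorem}\label{th:certified}
Assume (A1)--(A4), and let $e_k=\norm{u^k-u}_\infty$. Suppose that
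$e_0\le\bar\eps\le\varrho$, that $2K'\omega(\bar\eps)\le\alpha$, and that
$\zeta_k\le e_k/(2K')$ for all $k$. Then, almost surely, every iteration
terminates, the algorithm stops only at the solution, $e_k\le2^{-k}\bar\eps$, and
\[
  e_{k+1}\le K'\max\{\nu(4\gamma e_k),\zeta_k\},\qquad
  \rank u^{k+1}\le2n(\tau_k)\le2n(e_{k+1}/K').
\]
In particular, the convergence is Q-superlinear if $\zeta_k=o(e_k)$, and
Q-quadratic if $\omega(t)=Lt$ and $\zeta_k=O(e_k^2)$. Given the previous
iterations, iteration $k$ makes on average at most $3Q$ calls to $\Delta_k$ and at
most
\[
  C\big(\chi\,Q\,n(\tau_k)+N(n(\tau_k)+1)\log(2Q)\big)
\]
row evaluations.
\end{theorem}

\begin{proof}
We show by induction that $e_k\le K'\tau_{k-1}\le2^{-k}\bar\eps$. This holds for
$k=0$. If it holds for $k$, then~\eqref{eq:step} applies to every parameter.
Together with (A4), it gives
\[
  e_k\le\eps_k\le3\gamma e_k+4\zeta_k\le4\gamma e_k .
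\]
Thus $\eps_k=0$ only at the solution. Otherwise $\tau_k>0$, and
$\norm{z^k-u}_\infty\le\tau_k$ by~\eqref{eq:nu}. Let $E$ be a subspace of dimension
$n(\tau_k)$ within $\tau_k$ of all the $u(\xi)$. The Newton points are within
$2\tau_k$ of $E$, so Proposition~\ref{prop:space} applies in each round.

If $z^k(\xi)$ is within $6\tau_k$ of the space of the round and~\eqref{eq:quasi}
holds, then
$\Delta_k(\hat z(\xi);\xi)\le(78\gamma\kappa\beta/\alpha+1)\tau_k\le\gamma K\tau_k$,
and $\xi$ is removed. Each of the two conditions fails for at most a quarter of
$\Xi'$ on average. After $j$ rounds, the expected size of $\Xi'$ is therefore at
most $2^{-j}Q$. It follows that, on average, Corollary~\ref{cor:rows} is applied
at most $2Q$ times and the number of rounds is at most
$\sum_{j\ge0}\min\{1,2^{-j}Q\}\le\log_2Q+3$. This proves termination and the cost
bounds.

By (A4), each vector that is kept satisfies
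$\norm{\hat z(\xi)-u(\xi)}\le(\gamma K+2)\tau_k$. It is thus within
$(\gamma K+3)\tau_k\le2\gamma K\tau_k$ of $E$. Lemma~\ref{lem:trunc}(i) gives
$\rank u^{k+1}\le2n(\tau_k)$ and
\[
  e_{k+1}\le(\gamma K+2)\tau_k+4\gamma K\tau_k\le K'\tau_k .
\]
The assumptions on $\omega(\bar\eps)$ and $\zeta_k$ imply
$K'\tau_k\le\eps_k/2\le K'\tau_{k-1}/2$, which completes the induction. The
remaining inequalities follow from $\eps_k\le4\gamma e_k$ and from the
monotonicity of $\nu$ and $n$.
\end{proof}

\subsection{Comparison with the conditions of Giraldi and Nouy}

In~\cite{GN}, $R(\cdot;\xi)$ is continuously differentiable and $R'(u(\xi);\xi)$
is invertible. As $\Xi$ is finite, (A1) and (A2) then hold for some small
$\varrho$. Suppose that approximations $\widetilde R_k$ and $\widetilde R_k'$ with
the accuracies $\rho_k$ and $\rho_k'$ required in~\cite{GN} can be produced at
each iterate. A single $\widetilde R_k'$, computed close enough to the solution,
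gives (A3) with $\kappa\le2$ on a small ball, by Remark~\ref{rem:P}. Moreover,
omitting $\xi$,
\[
  \widetilde R_k+\widetilde R_k'(v-u^k)
  =\widetilde R_k'(v-z^k)+\big(\widetilde R_k-R(u^k)\big)
   +\big(\widetilde R_k'-R'(u^k)\big)(z^k-u^k).
\]
When $\rho_k'\le\alpha/2$, the norm of the left-hand side, multiplied by
$2/\alpha$, therefore satisfies (A4) with
\[
  \gamma=\frac{3\beta}\alpha,\qquad
  \zeta_k=\frac2\alpha\Big(\rho_k+\frac{\rho_k'}\alpha
  \big(\norm{\widetilde R_k}_\infty+\rho_k\big)\Big).
\]
Since $\norm{\cR(u^k)}\le\beta\sqrt Q\,e_k$, the conditions of~\cite{GN} for
superlinear convergence give $\zeta_k=o(e_k)$, and~\eqref{eq:GN} gives
$\zeta_k=O(e_k^2)$.

Near the solution, Theorem~\ref{th:certified} thus needs less information than
\cite[Theorem~5.1]{GN}. It proves the convergence which is assumed there, and it
adds bounds on the ranks and on the cost. Theorem~\ref{th:main} dispenses with
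(A4) as well. Both theorems concern the solvers defined above, and not the
interpolation-based algorithm of~\cite{GN}.

\begin{remark}
The Lipschitz condition on $R'$ which we use for order two is not listed in the
arXiv version of \cite[Theorem~5.1]{GN}, but a condition of this kind is needed
there too. For $R(v)=v+|v|^{3/2}$ near $0$, the exact Newton method maps $v>0$ to
$v^{3/2}/(2+3v^{1/2})$, and so has order $3/2$.
\end{remark}

\section{Lower bound and examples}
\label{sec:lower}

\subsection{Optimality of the number of row evaluations}

Both terms in Theorem~\ref{th:main}(iii) are already needed to divide the error
by four for the equations
\begin{equation}\label{eq:linear}
  R(v;\xi)=v-u(\xi),\qquad\norm{u}_\infty\le4\eps,\qquad n(\eps/K)\le n .
\end{equation}
These satisfy (A1)--(A3) with $P=I$, $\alpha=\beta=\kappa=1$, and any $\varrho$ and
$\omega$. In the next statement, $K$ may be any number at least $1$.

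\begin{theorem}\label{th:lower}
Let $N\ge4$, $n\ge1$, $\eps>0$ and $0<\delta\le\frac1{16}$. Consider a randomized
adaptive algorithm whose only access to the equation is by row evaluations.
Suppose that, for every equation~\eqref{eq:linear}, its output has error larger
than $\eps$ for at most $\delta Q$ parameters on average. Then, for one of these
equations, its expected number of row evaluations is at least
\[
  c_K\min\big\{NQ,\ n\big(Q\log(1/\delta)+N/\delta\big)\big\},
\]
where $c_K>0$ depends only on $K$.
\end{theorem}

\begin{proof}
A row evaluation amounts to reading one entry $u_i(\xi)$. We may assume that
$n\le\min\{N,Q\}$, since the minimum in the statement already equals $NQ$ for
$n=\min\{N,Q\}$. We may also assume that the algorithm stops almost surely on
every equation~\eqref{eq:linear}. We bound the mean of the number $T$ of readings
for two finitely supported distributions of $u$. An output is called wrong at
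$\xi$ if its error there exceeds $\eps$.

\emph{First distribution.} Let $h=\lfloor\min\{1/(8\delta),Q/n\}\rfloor\ge1$ and
$b=\lfloor Q/(nh)\rfloor\ge Q/(2nh)$. Choose disjoint sets $\Xi_{j,l}\subset\Xi$
of size $b$, for $1\le j\le n$ and $1\le l\le h$. For each $j$, draw $(i_j,l_j)$
uniformly in $\{1,\dots,N\}\times\{1,\dots,h\}$ and set $u=3\eps\,\be_{i_j}$ on
$\Xi_{j,l_j}$. Set $u=0$ elsewhere. Then $\rank u\le n$.

Fix $j$, and condition on the other pairs and on the random choices of the
algorithm. Let the reference run be the run in which $u$ is replaced by $0$ on
$\Xi_j=\bigcup_l\Xi_{j,l}$. Let $T_j$ be the number of readings in $\Xi_j$ in the
actual run, and let $f_j$ be the fraction of $\Xi_{j,l_j}$ on which its output is
wrong. Each reading in $\Xi_j$ tests one pair $(i,l)$. With probability at least
$\frac34$, the pair $(i_j,l_j)$ is missed by the first $\lfloor Nh/4\rfloor$ such
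readings of the reference run. In that case, either $T_j>Nh/4$ or the two runs
coincide. A vector is within $\eps$ of $3\eps\,\be_i$ for at most one $i$. Hence
the reference output is correct on an expected fraction at most $1/N\le\frac14$ of
$\Xi_{j,l_j}$, and
\[
  \bP(T_j>Nh/4)+\bE f_j\ge\tfrac12 .
\]
By assumption, $\sum_j\bE f_j\le\delta Q/b\le2nh\delta\le n/4$. Summing over $j$
gives
\begin{equation}\label{eq:lb1}
  \bE\,T\ge\frac n4\cdot\frac{Nh}4\ge\frac1{256}\min\{NQ,\ nN/\delta\}.
\end{equation}

\emph{Second distribution.} Now let $b=\lfloor N/n\rfloor$ and $p=1/(16K^2)$, and
choose $n$ disjoint blocks of $b$ row indices. The vectors $u(\xi)$ are
independent. With probability $\frac12$, $u(\xi)=0$. Otherwise, we draw uniformly
a block $I$ and a subset $I_0\subset I$ of size $\lfloor pb\rfloor$, and set
$u(\xi)=4\eps\,b^{-1/2}\mathbf 1_{I\setminus I_0}$. This vector has norm in
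$(2\eps,4\eps]$, and it is within $4\eps\sqrt p=\eps/K$ of the span of the
indicators of the blocks. So~\eqref{eq:linear} holds. Put
\[
  q=\min\Big\{\frac{pb}2,\ \frac{\log(1/(8\delta))}{\log(2/p)}\Big\}.
\]

Fix $\xi$, and condition on the other vectors and on the random choices of the
algorithm. The reference run is now the run with $u(\xi)=0$. Let $T^0_\xi$ be its
number of readings at $\xi$, and suppose that $T_\xi^0<nq/2$. In at least half of
the blocks, it then reads a number $q'\le q$ of distinct entries. If such a block
is drawn, $I_0$ contains all these entries with probability
\[
  \prod_{l=0}^{q'-1}\frac{\lfloor pb\rfloor-l}{b-l}\ge(p/2)^{q'}\ge8\delta,
\]
because $\lfloor pb\rfloor-l\ge pb-q'\ge pb/2$. Thus, with probability at least
$2\delta$, $u(\xi)\ne0$ and the actual run coincides with the reference run. If
the reference output at $\xi$ has norm at most $\eps$, it is wrong on this event.
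If not, it is wrong on the event $u(\xi)=0$. In both cases, the output is wrong at
$\xi$ with conditional probability at least $2\delta$.

It follows that $\sum_\xi\bP(T_\xi^0<nq/2)\le Q/2$. The variable $T_\xi^0$ is
independent of $u(\xi)$, and it is the actual number of readings at $\xi$ when
$u(\xi)=0$. Using $nb\ge N/2$ and $\log(1/(8\delta))\ge\frac14\log(1/\delta)$, we
obtain
\begin{equation}\label{eq:lb2}
  \bE\,T\ge\frac12\cdot\frac{nq}2\cdot\frac Q2
  \ge c_K'\min\{NQ,\ nQ\log(1/\delta)\}.
\end{equation}
The larger of~\eqref{eq:lb1} and~\eqref{eq:lb2} gives the result.
\end{proof}

An iteration never needs more than $NQ$ row evaluations, since rows can be stored.
For fixed $\kappa$ and $\beta/\alpha$, Theorems~\ref{th:main} and~\ref{th:lower}
therefore match in their joint dependence on $N$, $Q$, $n$ and $\delta$. The choice
$\delta=n/Q\le\frac1{16}$ shows that reducing the expected number of exceptional
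parameters to $n$ already requires a fixed proportion of all rows.

The total cost in Corollary~\ref{cor:total} is optimal in the same sense when
$\eps$ is small and that cost is below $NQ$. Indeed, the
equations~\eqref{eq:linear} have $n(t/K)=0$ for $t\ge4K\eps$. If
$\bar n(\eps_0)\ge1$, they satisfy the assumptions of the corollary with $u^0=0$
and $n=\lfloor\bar n(4K\eps)\rfloor-1$, which is of the order of $\bar n(\eps)$.

\subsection{Two examples}
\label{sec:examples}

\paragraph{A solution of rank one with a differential of full rank.}
Let $N=Q$, let $(d_{i\xi})$ be an invertible matrix with entries in $[1,2]$, and
let $f:\Xi\to\bR$ be nonzero. Consider
\[
  R_i(v;\xi)=d_{i\xi}\,\psi(v_i-f(\xi)),\qquad\psi(t)=2t+1-\cos t .
\]
The solution $u(\xi)=f(\xi)(1,\dots,1)^T$ has rank one. Assumptions (A1)--(A3) hold
with $P=I$, $\alpha=1$, $\beta=\kappa=6$ and $\omega(t)=2t$.
Theorem~\ref{th:main} gives iterates of rank at most $2$, at an expected cost of
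$O(N/\delta_k)$ rows per iteration. On the other hand, if $u^k\to u$ and
$\rho_k'\to0$, then $\widetilde R_k'(\xi)$ tends to
$2\operatorname{diag}(d_{1\xi},\dots,d_{N\xi})$. These $Q$ matrices are linearly
independent, so $\widetilde R_k'$ has rank $Q$ for large $k$. An interpolant of
that rank uses the whole differential at every parameter, that is, $N^2$ rows.

\paragraph{The need for a preconditioner.}
Let $R(v;\xi)=M_\xi(v-s_\xi\be_1)$, where the permutation matrices $M_\xi$ and the
numbers $s_\xi\in\{-2\eps,2\eps\}$ are independent and uniform. Then (A1) and (A2)
hold with $\alpha=\beta=1$, and the solution lies on a known line. Only one row
depends on $s_\xi$, and it is among the first $\lfloor N/2\rfloor$ rows evaluated
at $\xi$ with probability at most $\frac12$. If it is never evaluated, the error at
$\xi$ exceeds $\eps$ with conditional probability at least $\frac12$. With $T_\xi$
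the number of evaluations at $\xi$, the error therefore exceeds $\eps$ with
probability at least $\frac14-\frac12\bP(T_\xi>N/2)$. An expected fraction
$\delta\le\frac18$ of exceptional parameters then requires at least $NQ/8$ row
evaluations on average. So (A3) cannot simply be dropped.

\section{Conclusion}

Near a regular solution, and given a fixed coercive preconditioner, a truncated
Newton method does not need accurate low-rank approximations of the residual or of
its differential. The compressibility of the solution controls both the ranks and
the number of row evaluations, and the local rate of Newton's method is retained.
With row evaluations alone, this holds outside an exceptional set of parameters,
and the trade-off between the size of that set and the cost is optimal for fixed
conditioning. With a rough error estimator, it holds for all parameters.

We do not claim that the factor $\kappa^2\log(2\kappa)$, or the factor $\log(2Q)$
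in Theorem~\ref{th:certified}, is optimal. The first matters for discretized
differential operators, for which $P=\alpha I$ gives a large $\kappa$ and a better
preconditioner is needed for the bounds to be useful. The analysis is local,
counts evaluations in exact arithmetic, and makes no attempt to optimize the
numerical constants. The practical performance of the method remains to be tested.

\end{document}
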